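# Under SETH the Joint-State Exponent is Asymptotically Optimal for Multi-Agent Path Finding, Even at Logarithmic Makespan

Claude

*Autonomous unpublished manuscript*

**Abstract.** Makespan-optimal multi-agent path finding with $k$ agents on an $n$-vertex graph of bounded degree can be solved by searching the $n^k$ joint configurations. We prove that the leading term of this exponent cannot be improved if the Strong Exponential Time Hypothesis (SETH) holds: for every $\varepsilon>0$ and every sufficiently large fixed $k$, no algorithm runs in time $O(n^{(1-\varepsilon)k})$. The hard instances use one static undirected map of maximum degree three. They have no slack, so exact arrival and arrival by a deadline coincide, and they stay hard when the agents form three teams of interchangeable members. Their makespan is only $T=O_\varepsilon(\log^2k\cdot\log n)$. The dependence on $n$ is the least possible, since a known $2^{O(kT)}n\log n$ algorithm takes almost linear time when $k$ is fixed and $T=o(\log n)$. Under SETH, the exponent of that algorithm is in turn optimal up to a factor $O(\log^2k)$. The main tool is a gadget of logarithmic depth in which two agents, by exchanging their order, force the agents between them to make a common choice. We derive conditional bounds for efficiently simulable cellular machines and for grids with scheduled closures. The static maps we construct need not be planar.

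**Keywords:** multi-agent path finding; exact arrival; joint state; ranked DAG; disjoint paths; SETH; cellular machine.

## 1 Introduction

### 1.1 The obstruction

The general way to route $k$ agents optimally is to treat their positions as a single state and search among about $n^k$ such states. Conflict-based search [15] and subdimensional expansion [17] try to avoid this product by planning for agents separately until they collide. We ask whether any method can save a fixed fraction of the exponent in the worst case.

There are two reasons to hope so. First, agents on a common map carry no memory beyond their position. Wherever two possible routes meet, an agent can change from one to the other, which makes it hard to force an agent to remember anything. Second, short routes offer few opportunities for interference. If the makespan is logarithmic, all agents together touch only $O_k(\log n)$ vertices.

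We show that under SETH neither feature lowers the leading term of the exponent.

### 1.2 What "optimal" means in the title

- **(O1) The bound is conditional.** The reduction is unconditional, and the running-time bounds drawn from it assume SETH.
- **(O2) It concerns the leading term.** Let $e(k)$ be the infimum of the achievable exponents of $n$ for $k$ agents on graphs of maximum degree three. Then $e(k)\le k$, and we prove that SETH implies $e(k)/k\to1$.
- **(O3) The resource is time.** An algorithm may represent its state however it likes.

### 1.3 Contributions

1. **Theorem 1:** under SETH, the exponent is $(1-o(1))k$ on static maps of degree three, already at logarithmic makespan and with three teams.
2. **Lemma 3 and Proposition 2:** an unconditional simulation of constraint networks by agents on a shared map. One agent carries an $\ell$-bit value exactly. The gadgets that write and test such values have depth $O(\ell)$ and size $O(\ell2^\ell)$.
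3. **Corollary 1:** under SETH, the $2^{O(kT)}$ dependence in the algorithm of Fioravantes et al. [8] is optimal up to a factor $O(\log^2k)$ in the exponent.
4. **Corollaries 2 and 3:** under SETH, the same leading exponent holds for three-row grids with scheduled closures, and for the rounds of cellular machines that can be compiled and simulated efficiently.

### 1.4 Relation to Aono's paper

Aono [1] studies exact-arrival routing on cellular machines, whose state is factored over space-time cells. He shows that machines without a global channel need communication in both temporal directions. He also lists joint-state representation among the ways of paying for coordination, but has only an upper bound for it, the *joint lift*. He withdraws a claim that forward-only computation forces this expansion, and leaves open how well bidirectional machines can do on general topologies.

We supply a conditional lower bound on time that matches the leading exponent of the joint lift. It holds whichever directions are available. His model gives each agent its own graph, whereas our bound holds when all agents share one. We write $k$ for the number of agents, which is $a$ in [1].

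## 2 Preliminaries

Logarithms are binary, and $O_k$ hides factors depending only on $k$.

### 2.1 Instances

An instance of multi-agent path finding (MAPF) is an undirected $n$-vertex graph with $k$ agents, who have distinct starts and distinct goals. In each step every agent waits or crosses an edge. Two agents may not occupy the same vertex or swap along an edge. The *makespan* of a plan is the time at which all agents have reached their goals. In the version with *teams*, an agent may finish at any goal belonging to its team.

**Definition 1 (Ranked instance).** A *ranked instance of depth $T$* is a directed graph whose vertices have ranks $0,\dots,T$ and whose arcs raise the rank by one. Starts have rank $0$ and goals have rank $T$. A *linkage* is a family of vertex-disjoint directed paths, one from each start to its goal. In a *team linkage*, each path may end at any goal of its team. We regard a ranked instance as a MAPF instance by forgetting directions, and its degree is the degree of that undirected graph.

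**Lemma 1 (No slack).** *In a ranked instance of depth $T$, the following coincide: linkages, plans of makespan at most $T$, and plans whose arrival times sum to at most $kT$. The same holds with teams.*

*Proof.* A step changes the rank by at most one. Every agent therefore needs at least $T$ steps, and it arrives at time $T$ exactly when it follows a directed path without waiting. If all agents do so, they all have rank $t$ at time $t$. Swaps are then impossible, and two agents collide exactly when their paths share a vertex. ∎

In particular, nobody can arrive early. Exact arrival at time $T$ is the same requirement as arrival by time $T$.

### 2.2 Two upper bounds

**Proposition 1 (Known).** *On graphs of maximum degree three, the existence of a plan of makespan at most $T$ can be decided in time (a) $O_k(n^k)$, and in time (b) $2^{O(kT)}n\log n$.*

Part (a) is breadth-first search on at most $n^k$ configurations, each with at most $4^k$ successors. Part (b) is [8, Theorem 11].

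### 2.3 The hypothesis and three tools

**SETH** [11, 12] states that for every $\delta>0$ there is a $d$ such that satisfiability of $d$-CNF formulas on $\nu$ variables cannot be decided in time $O(2^{(1-\delta)\nu})$.

We use the following published results.

- **Sparsification** [11, 12]. For all $d$ and $\gamma>0$ there is a $\Delta$ with the following property. In time $2^{\gamma\nu}\mathrm{poly}(\nu)$, a $d$-CNF on $\nu$ variables can be written as a disjunction of at most $2^{\gamma\nu}$ $d$-CNFs on the same variables, in each of which every variable occurs in at most $\Delta$ clauses.
- **Kőnig's theorem.** An $\ell$-regular bipartite multigraph decomposes into $\ell$ perfect matchings.
- **Sorting networks** [2]. For every $r\ge2$ there is a sequence of $O(\log r)$ matchings on $r$ positions such that compare-and-exchange along these matchings sorts every input.

## 3 Warm-up: choosing among $2^\ell$ options while keeping order

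Fix $\ell\ge1$. We first build a shallow graph that takes a few agents to any of $2^\ell$ places and never lets them pass one another.

**Lemma 2 (The fan).** *For each $j\ge2$ there is a ranked graph $F_j$ of depth $j\ell$, with at most $j2^\ell$ vertices per rank and with in- and out-degrees at most two. Its inputs are $0,\dots,j-1$. Its outputs are the pairs $(z,i)$ with $z\in\{0,1\}^\ell$ and $0\le i<j$, ordered lexicographically. Moreover:*

*(a) For every $z$, there are disjoint paths taking each input $i$ to $(z,i)$.*

*(b) Disjoint paths from inputs to outputs end in the order in which they start.*

*Proof.* A *doubler* has ranks $t=0,\dots,j$, with vertices $0,\dots,j+t-1$ at rank $t$. For $t<j$, vertex $i$ has arcs to vertices $i$ and $i+1$ of the next rank. The last rank has $2j$ vertices, which we view as a left group and a right group of $j$ each. If the $j$ paths always keep their index, they reach the left group. If they always raise it, they reach the right group.

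Start with one doubler and attach a new doubler to each output group, for $\ell$ levels in all. Label each final group by its sequence $z$ of left and right choices. This gives (a) and the bounds on depth, width and degree.

Order each rank from left to right, with the doublers of one level side by side. If $v<v'$ lie in one rank and $v\to w$, $v'\to w'$ are arcs, then $w\le w'$. On disjoint paths $w\ne w'$, so the order is preserved at every step. This proves (b). ∎

## 4 The main theorem

Most agents will be *carriers*, whose positions store blocks of a truth assignment. The others are *left guards* and *right guards*. These are the three teams.

### 4.1 The gadget

**Definition 2 (Emitter and absorber).** Let $X$ be an ordered set of $\ell$ Boolean variables, and let $A\subseteq\{0,1\}^X$ be a set of allowed assignments. Let $X_1,\dots,X_j\subseteq X$, where $1\le j\le3$. The *emitter* is built as follows.

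1. Take a fan $F_{j+2}$. Its inputs $0,1,\dots,j,j+1$ are the entrances of the left guard, carriers $1,\dots,j$, and the right guard, in that order.
2. Take a copy of $F_2$ with all arcs reversed, and write $[z,0],[z,1]$ for its former outputs. For every $z$, identify $(z,j+1)$ with $[z,0]$ and $(z,0)$ with $[z,1]$. The former input $0$ is the exit of the **right** guard, and the former input $1$ is the exit of the **left** guard.
3. For each carrier $i$, start from the vertices $(z,i)$ and forget the variables of $X\setminus X_i$, one per rank. Each new rank has one vertex for every assignment to the remaining variables, and each assignment has an arc to its restriction. The final vertices, labelled by $\{0,1\}^{X_i}$, are the exits of carrier $i$.
4. Delete $(z,0)$ for every $z\notin A$. Prolong all exits by disjoint paths to rank $7\ell$.

The *absorber* is the emitter with all arcs reversed and with entrances and exits exchanged.

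```
order at the entrance:   left guard   carrier 1  ...  carrier j   right guard
output group z:            (z,0)        (z,1)    ...    (z,j)       (z,j+1)
continues as:              [z,1]        z|X_1    ...    z|X_j        [z,0]

order at the end of the reversed fan:   right guard, left guard
```

The padding in step 4 is possible because $(j+2)\ell+2\ell\le7\ell$. Both gadgets have at most $(j+2)2^\ell$ vertices per rank, and in- and out-degrees at most two.

### 4.2 The forced output

**Lemma 3 (Common choice).** *In an emitter:*

*(a) For every $z\in A$ there are disjoint paths taking both guards to their own exits and each carrier $i$ to its exit $z|_{X_i}$.*

*(b) Suppose $j+2$ disjoint paths cross the gadget and both guards reach their own exits. Then there is a single $z\in A$ such that each carrier $i$ reaches its own exit $z|_{X_i}$.*

*The time-reversed statements hold in an absorber.*

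*Proof.* For (a), send all agents to group $z$ by Lemma 2(a). The same lemma, read backwards, takes the guards through the reversed fan. The carriers follow their restriction arcs.

For (b), let the left guard leave the first fan in group $z$ and the right guard in group $z'$. Lemma 2(b) gives $z\le z'$. Both guards then cross the reversed fan, where the right guard finishes to the left of the left guard. The identifications in step 2 preserve groups, so Lemma 2(b) also gives $z'\le z$. Hence $z=z'$.

In the first fan, every carrier lies between the two guards. All $j+2$ paths therefore pass through group $z$, and they occupy its $j+2$ vertices in order. In particular $(z,0)$ was not deleted, so $z\in A$. Carrier $i$ passes through $(z,i)$, from which the only reachable exit is its exit $z|_{X_i}$.

Reversing all paths gives the statements for an absorber. ∎

Part (b) makes no assumption about where the carriers go. Once the guards are controlled, the same carriers can therefore meet any number of times without exchanging roles.

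### 4.3 Sharing the guards

Giving every gadget two new guards would use too many agents. We instead let $2u$ guards serve $u^2$ gadgets.

**Definition 3 (Schedule).** A *schedule* is a nonempty sequence of *batches*, each a nonempty set of *nodes*. A batch consists either of emitting nodes only or of absorbing nodes only. Each node $v$ has a *scope* $X_v$ of $\ell$ variables and an allowed set $A_v\subseteq\{0,1\}^{X_v}$.

A *wire* joins an emitting node to an absorbing node in a later batch. It has a scope, possibly empty, contained in the scopes of both ends. Every node has between one and three wires. A wire is *live* from the batch of its first end to that of its second, inclusive. The *width* of the schedule is the largest number of wires live in one batch.

The schedule is *satisfiable* if one can choose $z_v\in A_v$ for all nodes so that the two ends of every wire agree on its scope.

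**Proposition 2 (Simulation).** *Consider a schedule with $V$ nodes, $B$ batches and width $w$. Let $u\ge1$ and $k$ be integers with*
$$k\ \ge\ w+2V/u+2uB .$$
*One can construct a ranked instance with $k$ agents in three teams, maximum degree three, depth $T\le28uB\ell$, and $2^\ell\le n\le k2^\ell(T+1)$ vertices, such that:*

*(a) If the schedule is satisfiable, there is a linkage.*

*(b) If there is a team linkage, the schedule is satisfiable.*

*For fixed $k$, the construction takes time $2^\ell\,\mathrm{poly}(\ell)$ given the sets $A_v$.*

*Proof.* **Agents.** The live periods of the wires are intervals, and at most $w$ of them contain any one batch. We can therefore assign the wires greedily to $w$ carriers so that the wires of one carrier have disjoint live periods. A carrier *attends* the two ends of each of its wires. It attends at most one node per batch.

Divide each batch into as few *squares* as possible, each with at most $u^2$ nodes. Label the nodes of a square by distinct pairs $(a,b)\in\{1,\dots,u\}^2$. Give every square its own $u$ left guards and $u$ right guards. Node $(a,b)$ is attended by left guard $a$ and right guard $b$ of its square.

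There are at most $V/u^2+B$ squares, and hence at most $2V/u+2uB$ guards. Add carriers without wires until there are exactly $k$ agents.

**Graph.** The batches are processed in order. Each takes $2u-1$ *stages*, and node $(a,b)$ is placed in stage $a+b-1$ of its batch. No agent attends two nodes in one stage.

At each stage boundary, every agent owns a set of vertices called its *tracks*. A carrier between the two ends of a wire has one track for each assignment to the wire's scope. In every other case an agent has a single track. Its first and last tracks are its start and goal. All its tracks together form its *line*.

A stage has depth $7\ell$. For each of its nodes, insert the emitter or absorber given by the node's scope, allowed set and wire scopes. The entrances and exits are the tracks of the attending agents. Continue every track of every other agent by a private path, keeping its label.

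Each rank has at most $k2^\ell$ vertices, and all in- and out-degrees are at most two. Finally, split every vertex into an in-copy and an out-copy joined by an arc. This preserves disjoint paths and makes the maximum degree three. The depth becomes $14\ell(2u-1)B+1\le28uB\ell$. The bounds on $n$ follow, the lower one because the graph contains a gadget. We argue below in the graph before splitting.

**Proof of (a).** At each node $v$, use the paths of Lemma 3(a) for $z_v$. Agreement along the wires makes these paths join up.

**Proof of (b): the guards keep their lines.** A directed path can change line only inside a gadget, and only to the line of another agent attending that gadget. Order the left guards by batch, then by square, then by index $a$.

Consider a path from the start of a left guard $g$. Suppose it first leaves the line of $g$ at node $(a,b)$. We claim that every left-guard line it uses afterwards belongs to a guard later than $g$.

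- Suppose it leaves on the line of right guard $b$. The next node on that line, if there is one, has first coordinate greater than $a$. As long as the path uses only guard lines, it stays in the same square and the first coordinate never decreases.
- As soon as it uses a carrier line, at $(a,b)$ or later, all its further nodes lie in later batches. Those nodes are attended only by later guards.

This proves the claim. A team linkage induces a permutation of the left guards, sending each guard to the owner of the goal it reaches. By the claim, no guard is sent to an earlier one, so the permutation is the identity. The claim then shows that no left guard leaves its line. Exchanging the two coordinates gives the same conclusion for right guards.

**Proof of (b): the carriers keep their values.** We show by induction over the stages that every agent is on its own line. Suppose this holds at the beginning of a stage. Each gadget of the stage is then crossed by exactly its $j+2$ attending agents, and its guards keep their lines. By Lemma 3(b) or its reversal, the carriers keep their lines too. The other agents are on private paths.

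The same lemma gives each node $v$ an assignment $z_v\in A_v$. Consider a wire with scope $Y$ from $v$ to $v'$. Its carrier leaves $v$ on track $z_v|_Y$ and enters $v'$ on track $z_{v'}|_Y$. In between it follows a private path, so these labels are equal. The schedule is satisfied. ∎

### 4.4 From formulas to narrow schedules

We now want a schedule that stores $\nu$ variables on about $\nu/\ell$ wires. To test the clauses, it moves the variables between blocks until each clause has at some time been inside a single block.

An *arrangement* is an ordered partition of $r\ell$ variables into $r$ blocks of size $\ell$. A *step* selects disjoint pairs of blocks and redistributes the variables within each pair, keeping all sizes equal to $\ell$.

**Lemma 4 (Rearrangement).** *For $r\ge2$, any arrangement can be turned into any other arrangement of the same variables in $O(\log r)$ steps.*

*Proof.* For each variable, draw an edge from its old block to its new block. This bipartite multigraph is $\ell$-regular, so it decomposes into $\ell$ perfect matchings. Each matching is a set of $r$ variables with distinct origins and distinct destinations. Run one sorting network on all $\ell$ sets simultaneously, using the destinations as keys. Every block always holds one variable from each set, so each layer of the network is a step. ∎

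**Proposition 3 (A narrow schedule).** *Let $\varphi$ be a $d$-CNF on $\nu$ variables, each occurring in at most $\Delta$ clauses. Let $r\ge2$ and $W\ge1$ be integers, and put $\ell=\lceil\nu/r\rceil+d$. There is a schedule that is satisfiable exactly when $\varphi$ is, with*
$$w\le r+6W,\qquad V=O_{d,\Delta}(r\log r),\qquad B=O_{d,\Delta}(\lceil r/W\rceil\log r).$$
*For fixed $d,\Delta,r$, it can be constructed in time $2^\ell\,\mathrm{poly}(\nu)$.*

*Proof.* A clause shares variables with at most $d(\Delta-1)$ others. We can therefore colour the clauses greedily with $d\Delta$ colours so that clauses of one colour share no variable. Add dummy variables to bring the total to $r\ell$.

For each colour, there is an arrangement in which every clause of that colour lies inside one block. To build it, treat the variable sets of these clauses, and the remaining original variables, as items of size at most $d$. Fill the blocks in turn, moving on when a block holds at least $\nu/r$ variables. This uses at most $r$ blocks and puts at most $\ell$ variables in each. Complete the blocks with dummies.

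Lemma 4 joins these arrangements by $O_{d,\Delta}(\log r)$ steps in total. We turn this sequence into a schedule. At every node, the allowed assignments are those satisfying all clauses whose variables lie in its scope.

The first batch has one emitting node for each initial block. That node has the block as its scope and emits a *storage wire* with the same scope.

Suppose a step replaces blocks $P,Q$ by $P',Q'$. Introduce four nodes:

- Two emitting nodes with scopes $P'$ and $Q'$. Each emits the storage wire of its new block.
- Two absorbing nodes with scopes $P$ and $Q$. Each receives the storage wire of its old block.

Also join each of the two emitting nodes to each of the two absorbing nodes, by a wire whose scope is the intersection of their scopes. All four nodes then have three wires.

Process the pairs of a step in groups of at most $W$, using for each group one emitting batch followed by one absorbing batch. After the last step, a final batch absorbs the remaining storage wires, with one node per block.

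During the two batches of a group, the live wires are the $r$ existing storage wires and at most $6W$ new wires. A step uses at most $2r$ nodes and $2\lceil r/W\rceil$ batches. This gives the stated bounds.

A satisfying assignment of $\varphi$, extended arbitrarily to the dummies, satisfies the schedule by restriction. Conversely, suppose the schedule is satisfied. For each variable $x$, the nodes whose scopes contain $x$ form a chain: the emitter of its first block, the absorber of that block, the emitter of its next block, and so on. Consecutive nodes are joined by a wire whose scope contains $x$, so they all give $x$ the same value. The local assignments therefore define one global assignment. Every clause lies in the scope of some node, so this assignment satisfies $\varphi$. ∎

### 4.5 The lower bound

**Theorem 1 (The joint-state exponent).** *Assume SETH. For every $\varepsilon\in(0,1)$ there are $k_0$ and $C$ such that the following holds for every fixed $k\ge k_0$. No algorithm decides in time $O(n^{(1-\varepsilon)k})$ whether a $k$-agent MAPF instance has a plan of makespan at most $T$. This remains true for ranked instances of maximum degree three and depth*
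$$T\le C\log^2k\cdot\log n .$$
*It also remains true when the agents form three teams, and when the question is whether the arrival times can sum to at most $kT$.*

*Proof.* Choose $d$ from SETH with $\delta=\varepsilon/5$. Choose $\Delta$ from sparsification with $\gamma=\varepsilon/4$, and put $\eta=\varepsilon/2$. Given $k$, set
$$r=\lceil k/(1+\eta)\rceil,\qquad W=\lceil\eta r/24\rceil .$$

Apply Proposition 3 to a sparse formula on $\nu$ variables. With constants depending only on $\varepsilon$, the schedule has $V=O(r\log r)$ and $B=O(\log r)$. Put $u=\lceil8V/(\eta r)\rceil=O(\log r)$. Then
$$w+\frac{2V}{u}+2uB\ \le\ \Bigl(r+\frac{\eta r}{4}+6\Bigr)+\frac{\eta r}{4}+O(\log^2r)\ =\ \frac{1+\eta/2}{1+\eta}\,k+O(\log^2k).$$
This is at most $k$ once $k\ge k_0$, where $k_0$ depends only on $\varepsilon$.

Proposition 2 now gives a $k$-agent instance. Every linkage is a team linkage, so the existence of either is equivalent to satisfiability of the formula. Lemma 1 transfers this equivalence to each question in the theorem.

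The depth is $T\le28uB\ell=O(\ell\log^2k)$. Since $n\ge2^\ell$, we have $T\le C\log^2k\cdot\log n$ with $C$ depending only on $\varepsilon$. Also $\ell\le(1+\eta)\nu/k+d+1$. For fixed $k$, the size $n$ and the construction time are therefore at most $2^{(1+\eta)\nu/k}\mathrm{poly}(\nu)$.

Suppose an $O(n^{(1-\varepsilon)k})$ algorithm existed. Sparsify an arbitrary $d$-CNF and run the algorithm on the instance built from each resulting formula. Since $(1+\eta)(1-\varepsilon)\le1-\varepsilon/2$, the total time for large $k$ is at most
$$2^{\varepsilon\nu/4}\cdot2^{(1-\varepsilon/2)\nu}\,\mathrm{poly}(\nu)=O\bigl(2^{(1-\varepsilon/5)\nu}\bigr).$$
This contradicts the choice of $d$. ∎

**Remark 1 (Solvable instances).** If some agent has no directed path to its goal, we can reject at once. Otherwise, releasing the agents one per step along arbitrary directed paths to their goals gives a plan of makespan at most $T+k-1$. The theorem therefore also applies to optimal planners that are promised a solvable instance.

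## 5 The horizon and the map

### 5.1 Logarithmic makespan is the threshold

For fixed $k$ and $T=o(\log n)$, Proposition 1(b) runs in time $n^{1+o(1)}$. The factor $\log n$ in Theorem 1 therefore cannot be replaced by any function of smaller order. The theorem also limits how far that algorithm can be improved.

**Corollary 1.** *Assume SETH. There is a $c>0$ such that MAPF on graphs of maximum degree three has no algorithm with running time*
$$f(k)\cdot2^{ckT/\log^2k}\cdot n^{O(1)},$$
*for any function $f$.*

*Proof.* Take $C$ from Theorem 1 with $\varepsilon=1/2$, and put $c=1/(4C)$. On the instances of that theorem the running time would be $O_k(n^{k/4+O(1)})$, which is $O_k(n^{k/2})$ for large $k$. ∎

### 5.2 Grids with scheduled closures

In this variant, the input specifies which cells of a grid are open at each time up to a horizon $H$. Agents must always stand on open cells and must be at their goals at time $H$. With $m$ cells, joint search takes time $O_k(m^kH)$.

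**Corollary 2.** *Assume SETH, and fix $\varepsilon\in(0,1)$ and $c\ge1$. For every sufficiently large $k$, this variant cannot be solved in time $O(m^{(1-\varepsilon)k}H^c)$, even on grids with three rows.*

*Proof.* Number the vertices of a degree-three ranked instance $1,\dots,n$, and take a $3\times2n$ grid. Vertex $v$ is represented by the *berth* $(1,2v)$, which is always open. The other cells are closed except as follows.

Process the arcs in order of rank. For an arc $v\to v'$, open the cells
$$(2,2v),\ (3,2v),\ \dots,\ (3,2v'),\ (2,2v')$$
one after another, each for one time step. Before and after this sequence, leave a time step at which only berths are open.

The only change of berth possible during the sequence is from $v$ to $v'$. Once all arcs into rank $t$ have been processed, every agent that will reach its goal must stand in a berth of rank $t$, and these berths are distinct. A plan therefore yields a linkage. Conversely, a linkage yields a plan in which each agent rides the sequences of its own arcs.

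Here $m=6n$ and $H=O(n^2)$. Theorem 1 with $\varepsilon/2$ gives the result for large $k$. ∎

## 6 Implications for cellular machines

A ranked instance becomes a topology in the sense of [1] when each agent receives a copy of the graph and all copies of a vertex share a slot. There are $N=kn$ cells. A cellular machine runs for a prescribed number $R$ of synchronous rounds, after which every cell outputs a bit. On a feasible query, the marked cells of each agent must form a nonempty union of its start–goal paths, and no slot may be marked by two agents.

The machines of [1] are given each agent's *cavity*, the set of cells lying on its start–goal paths. We can give them much more. The *joint cavity* of a set $J$ of agents is the set of cells used by some linkage of the agents in $J$ alone.

**Corollary 3.** *Assume SETH, and fix $\varepsilon\in(0,1)$ and $c\ge1$. For all sufficiently large $k$, no family of cellular machines is correct on all feasible instances of Theorem 1, taken with $\varepsilon/2$, while satisfying these three conditions:*

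1. *The machine and $R$ can be computed from the topology in time $O(N^{(1-\varepsilon)k})$.*
2. *Initialization, readout and each round, including any global flags, can be simulated in time $O(N^c)$.*
3. *$R=O(N^{(1-\varepsilon)k})$.*

*This holds with communication in both directions, and even if the joint cavities of all sets of at most $(1-\varepsilon)k$ agents are supplied as input.*

*Proof.* Reject if some agent cannot reach its goal. Otherwise compute the joint cavities. For a set $J$, a forward and a backward search on its configurations take time $O_k(n^{|J|})$.

Compile the machine, simulate it within the stated time bounds, and accept exactly when it produces a valid output. Validity can be checked in time $O_k(N)$. A valid output contains a linkage, and on a feasible instance the machine must produce one. The total time is $O_k(n^{(1-\varepsilon)k+c})$. For large $k\ge2c/\varepsilon$, this contradicts Theorem 1. ∎

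The flooding machine of [1] needs only as many rounds as the largest diameter of a component of the communication graph. On our instances that is $O_k(\log N)$, because every vertex lies within distance $T$ of one of the $O_k(1)$ single tracks. Its cells, however, may do unbounded computation. Under SETH, requiring efficient compilation and rounds raises the round count from logarithmic to $N^{(1-o(1))k}$.

## 7 Related work

### 7.1 Multi-agent path finding

The closest result is due to Fioravantes et al. [8], who prove W[1]-hardness in the number of agents plus the maximum degree, as well as Proposition 1(b). Their reduction also uses layers to force forward motion, as in Lemma 1. It gives every vertex of a DAG its own layer, so it produces a long horizon and does not determine the exponent.

Geft and Halperin [10] give exponential lower bounds for distance-optimal MAPF with many agents. With a single team, optimal makespan is computable by network flow [18]. On rectangular grids without obstacles, the problem is fixed-parameter tractable in $k$ [7].

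### 7.2 Disjoint paths in DAGs

Fortune, Hopcroft and Wyllie [9] find $k$ disjoint paths in a DAG with $m$ arcs in time $O_k(mn^{k-1})$. For $k\ge3$, Cao, Qi and Wang [4] improve this to randomized time $O_k(m+n^{k-0.62})$, so additive savings in the exponent are possible.

Slivkins [16] proved W[1]-hardness. Chitnis [5] excluded time $f(k)n^{o(k)}$ under the Exponential Time Hypothesis. Akmal, Vassilevska Williams and Wein [3] note that Chitnis's construction gives an exponent of about $\omega k/96$ under the $k$-Clique Hypothesis, where $\omega$ is the matrix multiplication exponent. They obtain about $\omega k/6$ for disjoint shortest paths in DAGs.

Theorem 1 applies to both problems, since a ranked instance is a DAG in which every directed path is shortest. A bound for general DAGs would not by itself give our result. Subdividing arcs to make a DAG ranked can square its size, which halves the exponent, and it cannot reduce the depth.

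### 7.3 Origins of the techniques

Encoding blocks of variables by large-domain choices is standard in SETH reductions [14]. Forcing equality through a cycle of inequalities is the idea behind the grid tiling with inequalities of Marx and Sidiropoulos [13]. Grids of horizontal and vertical paths appear in [5], and the reuse of one path for several tests appears in [3]. Routing constraints through a switching network is also established; see Curticapean et al. [6].

The ingredients developed here are the logarithmic-depth gadget of Lemma 3 and its use with a small, shared supply of guards.

## 8 Discussion

### 8.1 What is not claimed

1. **No bound for static planar maps.** The connections between fans need not be planar. Corollary 2 uses time-dependent obstacles and a polynomial horizon.
2. **No bound for a specified small $k$.** The threshold $k_0$ depends on the clause width supplied by SETH.
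3. **No space lower bound.** We do not prove the withdrawn claim of [1] about forward-only state.
4. **No bound with unlimited compilation.** The full class in [1] allows it, and a fixed topology has only $n^{2k}$ endpoint queries, whose answers could be tabulated.
5. **No strong hardness of approximation.** By Remark 1, our instances are easy to solve within $k-1$ steps of the optimal makespan.

### 8.2 Status of each claim

| Statement | Status |
|---|---|
| Proposition 1 and the three tools of Section 2.3 | Known |
| Lemmas 1–4 and Propositions 2–3 | Proved here, unconditionally |
| Theorem 1 and Corollaries 1–3 | Proved here, assuming SETH |

No proof relies on computation, and none has been mechanized. The reduction is deterministic, so the randomized form of SETH gives the same bounds for bounded-error algorithms.

### 8.3 Future work

Three questions remain. The first is the exponent on static planar maps. The second is whether two teams already have exponent $(1-o(1))k$ at logarithmic makespan. The third is whether the additive saving $k-e(k)$ is bounded.

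## 9 Conclusion

Two agents that must exchange their order can force the agents between them to agree on one of $2^\ell$ choices within $O(\ell)$ steps. A small fraction of the agents can supply all such pairs, while the rest carry a truth assignment. Under SETH, the leading exponent of joint search is therefore optimal on a single static map of degree three, even when every route has logarithmic length.
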